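# Partially finite convex programming: A short proof of the Fenchel duality theorem

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the Fenchel duality theorem of Borwein and Lewis, in which a convex function on a topological vector space is coupled to a convex function on $\mathbb{R}^n$ by a continuous linear map. One argument covers their relative interior and quasi relative interior constraint qualifications, together with the weaker qualifications allowed when the second function is polyhedral. It is an induction on the number of affine constraints, whose only analytic step is to take the supremum of a set of real numbers. No separation theorem, finite-dimensional duality theorem or structure theorem for polyhedra is quoted.

*AMS Subject Classifications:* Primary 90C25, 49N15; Secondary 90C46, 52A07.

*Key words:* Convex programming, Fenchel duality, constraint qualification, quasi relative interior, Farkas lemma.

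## 1. Introduction

Many infinite-dimensional convex programs have only finitely many linear constraints, and therefore have a finite-dimensional dual. To use this dual one must know that it has the same value as the primal and that the value is attained. Borwein and Lewis (1992) derived such results from a single theorem about the pair of problems

$$\text{(P)}\qquad \inf\{g(x)+h(Ax)\mid x\in X\},$$

$$\text{(D)}\qquad \sup\{-g^*(A^{\mathrm T}\lambda)-h^*(-\lambda)\mid \lambda\in\mathbb{R}^n\}.$$

Here $X$ is locally convex, $g$ and $h$ are proper convex functions on $X$ and $\mathbb{R}^n$, and $A:X\to\mathbb{R}^n$ is continuous and linear. Their Theorem 4.2, which they trace to Rockafellar (1967), gives equality of the values and dual attainment when $\operatorname{ri}(A\operatorname{dom}g)$ meets $\operatorname{ri}(\operatorname{dom}h)$. If $h$ is polyhedral, it need only meet $\operatorname{dom}h$. Their Corollary 4.3 replaces $\operatorname{ri}(A\operatorname{dom}g)$ by the image of the quasi relative interior of $\operatorname{dom}g$. We shall prove both statements in full.

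The original proof has several layers. A value function reduces (P) to the finite-dimensional Fenchel theorem (Rockafellar, 1970, 31.1), and a calculus of quasi relative interiors gives the corollary. The finite-dimensional theorem rests on proper separation and, for polyhedral $h$, on a finer separation theorem (Rockafellar, 1970, 20.2). Proofs of the latter combine ordinary separation with further facts about polyhedra: see also Bertsekas (2009, 1.5.7) and Cuong, Mordukhovich, Nam and Sandine (2021b). Among related works, Cuong et al. (2021a) extend the duality theory by separation arguments, and Lindstrom (2020) simplifies the verification of the constraint qualification for entropy problems, taking the duality theorem as known. Basu, Martin and Ryan (2013) prove Slater's theorem by Fourier–Motzkin elimination, under a strict feasibility assumption.

Our proof replaces all of these layers by one induction. It has two advantages over the proofs known to us. First, the polyhedral case needs no additional theory. Secondly, we use only one property of relative and quasi relative interior points, and it follows at once from their definitions.

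Two ideas are borrowed. The induction is patterned on Bartl's (2012) proof of the linear Farkas lemma: either the last constraint can be discarded, or a point showing that it cannot be discarded determines the sign of its multiplier. Bartl passes to a hyperplane by a linear projection, which is not available on a general convex set. In its place we use the one-step extension argument from the Hahn–Banach theorem, which goes back to Helly (1912). The multiplier rule that results is also classical in substance (cf. Rockafellar, 1970, 20.2 and 21.2). What we contribute is the proof, and in particular the observation that the same extension step carries the constraint qualification down to the hyperplane.

Section 2 contains the induction. In Section 3 we deduce the Fenchel duality theorem and specialize it to linearly constrained programs. All vector spaces are real, and our terminology follows Rockafellar (1970). In particular, a function is *polyhedral* if its epigraph is the solution set of finitely many weak affine inequalities.

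## 2. Multipliers for affine constraints

In this section $C$ is a convex subset of a vector space, and no topology is involved. We begin with the extension step.

**Lemma 2.1.** *Let $k:C\to\mathbb{R}$ be convex, and let $a$ be an affine function taking both positive and negative values on $C$. If $k\ge 0$ on $\{x\in C\mid a(x)=0\}$, then $k+ta\ge 0$ on $C$ for some $t\in\mathbb{R}$.*

**Proof.** Take $u,v\in C$ with $a(u)>0>a(v)$. The function $a$ vanishes at the convex combination $(a(u)v-a(v)u)/(a(u)-a(v))$, so convexity of $k$ gives $a(u)k(v)-a(v)k(u)\ge 0$. Equivalently,

$$-\frac{k(u)}{a(u)}\le-\frac{k(v)}{a(v)}.$$

Let $t$ be the supremum of the left side over all such $u$. It is finite, and lies between the two sides for every $u$ and $v$. Thus $k+ta\ge0$ wherever $a\ne 0$ on $C$, and where $a=0$ this holds by hypothesis. □

Given affine functions $a_1,\dots,a_m$, we call $x\in C$ *feasible* if $a_i(x)\le 0$ for each $i$. Our constraint qualification is the following.

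(Q) *Every nonnegative linear combination of $a_1,\dots,a_m$ which is nonnegative on $C$ vanishes on $C$.*

**Theorem 2.2.** *Suppose the affine functions $a_1,\dots,a_m$ satisfy* (Q) *on $C$. If $f:C\to\mathbb{R}$ is convex and nonnegative at every feasible point, then there exist $\lambda_1,\dots,\lambda_m\ge0$ with*

$$f+\sum_{i=1}^m\lambda_ia_i\ge 0\quad\text{on } C.$$

**Proof.** We use induction on $m$, for all convex sets simultaneously. The case $m=0$ is trivial, so let $m\ge1$. The functions $a_1,\dots,a_{m-1}$ also satisfy (Q) on $C$. Hence if $f\ge0$ at every point of $C$ satisfying the first $m-1$ constraints, the induction hypothesis gives the result with $\lambda_m=0$.

Otherwise there is a $z\in C$ with

$$f(z)<0,\qquad a_i(z)\le0\quad\text{for all } i<m. \tag{2.1}$$

This point cannot be feasible, so $a_m(z)>0$. By (Q), $a_m$ must then also take a negative value on $C$. Put $H:=\{x\in C\mid a_m(x)=0\}$. We have:

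$(*)$ *If $k:C\to\mathbb{R}$ is convex, $k\ge0$ on $H$ and $k(z)\le0$, then $k+ta_m\ge0$ on $C$ for some $t\ge0$.*

Indeed, Lemma 2.1 supplies $t$, and evaluation at $z$ shows that $t\ge0$. We apply $(*)$ twice.

First, let $\phi$ be a nonnegative combination of $a_1,\dots,a_{m-1}$ with $\phi\ge0$ on $H$. By (2.1) we have $\phi(z)\le0$, so $\phi+ta_m\ge0$ on $C$ for some $t\ge0$. By (Q) this function vanishes on $C$, and therefore $\phi$ vanishes on $H$. Thus $a_1,\dots,a_{m-1}$ satisfy (Q) on $H$.

Secondly, any point of $H$ satisfying the first $m-1$ constraints is feasible. The induction hypothesis, applied on $H$, therefore gives $\lambda_1,\dots,\lambda_{m-1}\ge0$ such that $k:=f+\sum_{i<m}\lambda_ia_i$ is nonnegative on $H$. By (2.1) we have $k(z)<0$, so $(*)$ supplies $\lambda_m$. □

**Comment.** When $C$ is the whole space and all the functions are linear, (Q) is automatic and Theorem 2.2 is the Farkas lemma. Notice also why the induction passes to the hyperplane rather than to the halfspace $a_m\le0$: the latter can destroy (Q). For example, $a_1(x)=-x$ and $a_2(x)=x$ satisfy (Q) on $\mathbb{R}$, but $a_1$ does not satisfy it on $]-\infty,0]$.

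## 3. Fenchel duality

We now fix the following data:

$$\begin{aligned}
&X \text{ a topological vector space},\\
&g:X\to\,]-\infty,\infty] \text{ and } h:\mathbb{R}^n\to\,]-\infty,\infty] \text{ convex, neither identically } \infty,\\
&A:X\to\mathbb{R}^n \text{ continuous and linear}.
\end{aligned}\tag{3.1}$$

As usual, $A^{\mathrm T}\lambda$ is the functional $x\mapsto\lambda^{\mathrm T}Ax$, and $g^*(\phi)=\sup_x\{\phi(x)-g(x)\}$, with $h^*$ defined similarly. For a set $S$, write $\mathbb{P}S=\{ts\mid t\ge0,\ s\in S\}$. The *quasi relative interior* $\operatorname{qri}S$ of a convex set $S\subset X$ consists of those $\hat x\in S$ for which $\operatorname{cl}\mathbb{P}(S-\hat x)$ is a subspace.

The next lemma is all that we need to know about such points. It is the easy half of their description as nonsupport points (cf. Borwein and Lewis, 1992, 2.16).

**Lemma 3.1.** *Let $S$ be convex, and suppose either $S\subset X$ and $\hat x\in\operatorname{qri}S$, or $S\subset\mathbb{R}^n$ and $\hat x\in\operatorname{ri}S$. Then any continuous linear functional $\phi$ which attains its minimum over $S$ at $\hat x$ is constant on $S$.*

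**Proof.** Since $\phi\ge0$ on $S-\hat x$, we have $\phi\ge0$ on $K:=\operatorname{cl}\mathbb{P}(S-\hat x)$. For any $x\in S$, the vector $\hat x-x$ lies in $K$. In the first case this is because $K$ is a subspace, and in the second because $\hat x+\varepsilon(\hat x-x)\in S$ for small $\varepsilon>0$. Hence $\phi(\hat x)\ge\phi(x)$, and equality follows. □

We can now prove the main result. The first alternative in (3.2) gives Theorem 4.2 of Borwein and Lewis (1992), and the second gives their Corollary 4.3.

**Theorem 3.2.** *With the data* (3.1), *let $\hat x\in\operatorname{dom}g$ satisfy*

$$A\hat x\in\operatorname{ri}(A\operatorname{dom}g)\quad\text{or}\quad \hat x\in\operatorname{qri}(\operatorname{dom}g). \tag{3.2}$$

*Suppose also that*

*either* (i) $A\hat x\in\operatorname{ri}(\operatorname{dom}h)$,

*or* (ii) *$A\hat x\in\operatorname{dom}h$ and $h$ is polyhedral.*

*Then*

$$\inf\{g(x)+h(Ax)\mid x\in X\}=\max\{-g^*(A^{\mathrm T}\lambda)-h^*(-\lambda)\mid\lambda\in\mathbb{R}^n\},$$

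*where the common value may be $-\infty$.*

**Proof.** Denote the infimum by $\mu$. The point $\hat x$ shows that $\mu<\infty$. By the definition of the conjugates, the dual objective function is

$$d(\lambda)=\inf\{g(x)+h(y)+\lambda^{\mathrm T}(y-Ax)\mid x\in\operatorname{dom}g,\ y\in\operatorname{dom}h\}.$$

Restricting to $y=Ax$ gives $d(\lambda)\le\mu$ for every $\lambda$. This settles the case $\mu=-\infty$. We may therefore assume that $\mu$ is finite, and must find a $\lambda$ with $d(\lambda)\ge\mu$.

Write

$$\operatorname{epi}h=\{(y,r)\in E\mid b_j(y,r)\le0,\ j=1,\dots,p\},$$

where in case (i) $E:=\operatorname{epi}h$ and $p:=0$, while in case (ii) $E:=\mathbb{R}^n\times\mathbb{R}$ and the $b_j$ are affine. On the convex set $C:=\operatorname{dom}g\times E$, consider the convex function $f(x,y,r):=g(x)+r-\mu$ and the affine constraints

$$\pm(y-Ax)_i\le0\quad(i=1,\dots,n),\qquad b_j(y,r)\le0\quad(j=1,\dots,p).$$

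At a feasible point we have $r\ge h(Ax)$, so $f\ge0$ there. The nonnegative combinations of the constraint functions have the form

$$\phi(x,y,r)=-\lambda^{\mathrm T}Ax+\Big[\lambda^{\mathrm T}y+\sum_{j=1}^p\nu_jb_j(y,r)\Big],\qquad\lambda\in\mathbb{R}^n,\ \nu_j\ge0. \tag{3.3}$$

To check (Q), suppose such a $\phi$ is nonnegative on $C$. The point $(\hat x,A\hat x,h(A\hat x))$ is feasible, so $\phi$ vanishes there and this point minimizes $\phi$ over $C$. Since $C$ is a product, $\hat x$ minimizes the first term of (3.3) over $\operatorname{dom}g$, and $(A\hat x,h(A\hat x))$ minimizes the bracketed term over $E$.

The first term is constant on $\operatorname{dom}g$ by (3.2) and Lemma 3.1, applied to $A\operatorname{dom}g$ or to $\operatorname{dom}g$. In case (i) the bracketed term is $\lambda^{\mathrm T}y$, which is constant on $\operatorname{dom}h$ by Lemma 3.1. In case (ii) it is an affine function with a minimum on the whole space, and so is again constant. Thus $\phi$ vanishes on $C$, and (Q) holds.

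Theorem 2.2 now gives a $\phi$ of the form (3.3) with $f+\phi\ge0$ on $C$. For $x\in\operatorname{dom}g$ and $y\in\operatorname{dom}h$, evaluate this inequality at $(x,y,h(y))\in C$. Since each $b_j(y,h(y))\le0$, we obtain

$$g(x)+h(y)+\lambda^{\mathrm T}(y-Ax)\ge\mu.$$

Hence $d(\lambda)\ge\mu$. □

**Comment.** Local convexity of $X$ has not been used. The topology serves only to define the quasi relative interior and to make $A^{\mathrm T}\lambda$ continuous. Under the first alternative in (3.2), the proof applies to any linear map $A$ from a vector space to $\mathbb{R}^n$, with $g^*$ defined on all linear functionals.

To finish, we recover the duality assertion for the convex model of Borwein and Lewis (1992, 4.8). We write $\delta(\cdot\mid C)$ for the indicator function of $C$, and $P^+=\{\lambda\mid\lambda^{\mathrm T}y\ge0\text{ for all }y\in P\}$.

**Corollary 3.3.** *Let $X$ and $A$ be as in* (3.1). *Let $f:X\to\,]-\infty,\infty]$ and $C\subset\operatorname{dom}f$ be convex, let $b\in\mathbb{R}^n$, and let $P\subset\mathbb{R}^n$ be a polyhedral cone. If $A\hat x\in b+P$ for some $\hat x\in\operatorname{qri}C$, then*

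$$\inf\{f(x)\mid x\in C,\ Ax\in b+P\}=\max\{b^{\mathrm T}\lambda-(f+\delta(\cdot\mid C))^*(A^{\mathrm T}\lambda)\mid\lambda\in P^+\}.$$

**Proof.** Apply Theorem 3.2(ii) with $g:=f+\delta(\cdot\mid C)$ and $h:=\delta(\cdot\mid b+P)$. Here $h^*(-\lambda)$ equals $-b^{\mathrm T}\lambda$ for $\lambda\in P^+$, and $\infty$ otherwise. □

## References

D. Bartl, "A very short algebraic proof of the Farkas Lemma," *Mathematical Methods of Operations Research* 75 (2012) 101–104.

A. Basu, K. Martin and C. Ryan, "Projection: A unified approach to semi-infinite linear programs and duality in convex programming," arXiv:1304.3030 (2013).

D.P. Bertsekas, *Convex Optimization Theory* (Athena Scientific, Belmont, MA, 2009).

J.M. Borwein and A.S. Lewis, "Partially finite convex programming, Part I: Quasi relative interiors and duality theory," *Mathematical Programming* 57 (1992) 15–48.

D.V. Cuong, B.S. Mordukhovich, N.M. Nam and G. Sandine, "Fenchel–Rockafellar theorem in infinite dimensions via generalized relative interiors," arXiv:2104.13510 (2021a).

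D.V. Cuong, B.S. Mordukhovich, N.M. Nam and G. Sandine, "Generalized differentiation and duality in infinite dimensions under polyhedral convexity," arXiv:2106.15777 (2021b).

E. Helly, "Über lineare Funktionaloperationen," *Sitzungsberichte der Kaiserlichen Akademie der Wissenschaften, Wien* 121 (1912) 265–297.

S.B. Lindstrom, "A note on cores and quasi relative interiors in partially finite convex programming," arXiv:2005.03265 (2020).

R.T. Rockafellar, "Duality and stability in extremum problems involving convex functions," *Pacific Journal of Mathematics* 21 (1967) 167–187.

R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).
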